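# Chaining Beats Averaging: Tight Complexity of Splitting a Lipschitz Sum into Proximal Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal average replaces the proximal map of a sum of $K$ convex functions by an average of their proximal maps. Its guarantee depends on the sum of their Lipschitz constants, which can be $\sqrt K$ times the Lipschitz constant $G$ of the sum. We ask how much of this loss is unavoidable, and answer the question for deterministic algorithms. Let $R$ bound the distance to a minimizer and put $\rho=GR/\epsilon$. With $p\le K$ proximal calls per round, the dimension-free complexity of reaching accuracy $\epsilon$ is
$$\Theta\Big(\frac Kp\,\min\big\{\rho^2,\ (\sqrt p+\log K)\,\rho\big\}\Big)\quad\text{rounds}.$$
Thus the proximal average is optimal among fully parallel methods once $\rho\ge\sqrt K$. Chaining the same proximal maps along a skip list, however, reduces the total number of calls from $K^{3/2}\rho$ to $K\rho\log K$, and the logarithm is necessary. The same formula gives the cost of approximating one proximal map of the sum.

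## 1 Introduction

Large problems are usually solved by cutting them into manageable pieces. The cut is a computational convenience, so one would like the running time to reflect the difficulty of the whole problem. Most analyses instead bound the difficulty of each piece and add the bounds. This is wasteful when the pieces act in different directions.

We consider a smooth loss plus a sum $F=f_1+\dots+f_K$ of nonsmooth convex functions, each with an easy proximal map. Yu [1] showed that one can average these maps inside an accelerated proximal gradient method, because the result is the proximal map of the proximal average [2]. His algorithm, PA-APG, needs $O(MR/\epsilon)$ passes over the summands, apart from a term due to the loss. Here $M$ is the sum of the individual Lipschitz constants. Componentwise smoothing [3] has the same order, and Woodworth and Srebro [4] proved that this order is optimal for deterministic methods *as a function of $M$*. Yet the humble subgradient method does not depend on $M$ at all. It sees only the Lipschitz constant $G$ of $F$, and in both applications of [1] the ratio $M/G$ can be of order $\sqrt K$. Can one have the fast rate $1/\epsilon$ together with the small constant $G$?

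The answer depends on how the proximal maps are combined. If they are evaluated side by side, the factor $\sqrt K$ cannot be avoided. If they are evaluated one after another, it drops to $\log K$ and no further. The observation behind the improvement is that subgradients of disjoint groups of summands behave like orthogonal vectors of total length $O(G)$, whatever the grouping. Averaging uses this only for groups of size one. Our algorithm uses it at every dyadic scale.

Section 2 states the problem and the algorithm. Section 3 develops the tools, and Section 4 gives the matching upper and lower bounds. Section 5 discusses earlier work and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

For $K\ge2$ we consider
$$\min_{x\in\mathbb R^d}\ \ell(x)+F(x),\qquad F=\sum_{k=1}^K f_k, \tag{1}$$
where $\ell$ is convex with $L_0$-Lipschitz gradient. All norms are Euclidean, and
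$$\mathsf P_f^\lambda(z)=\operatorname*{argmin}_y\ \tfrac1{2\lambda}\|y-z\|^2+f(y).$$

**Assumption 1.** *Each $f_k:\mathbb R^d\to\mathbb R$ is convex, and the sum $F$ is $G$-Lipschitz.*

**Assumption 2.** *A call $(k,z,\lambda)$, with any $\lambda>0$, returns $\mathsf P^\lambda_{f_k}(z)$, the value $f_k(z)$, and the least-norm subgradient of $f_k$ at $z$.*

Our algorithm uses only the proximal point. The lower bounds allow all three outputs.

In this notation the proximal average uses the map $\sum_k\alpha_k\mathsf P^{\mu/\alpha_k}_{f_k}$, with positive weights summing to one. If $f_k$ is $M_k$-Lipschitz, the approximation error is at most $\frac\mu2\sum_kM_k^2/\alpha_k$ [1, Proposition 4]. The best weights make this $\mu M^2/2$, where $M=\sum_kM_k$. We will place the weights on sequences of summands instead.

**Definition 1 (Network).** *A network has finitely many nodes $0,1,2,\dots$. Each $f_k$ is attached to its own nonzero node. A* string *is a sequence $0=i_0<i_1<\dots<i_r$ with $r\ge1$. The network carries finitely many strings that cover the nodes and have positive weights summing to one.*

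*Each string has its own* forward edges *$(i_{j-1},i_j)$ and one additional* closing edge *$(0,i_r)$. Parallel edges are kept distinct. An edge $e$ has the weight $w_e$ of its string. We write $\alpha_i$ for the total weight of the strings through $i$, so that $\sum_{e\ni i}w_e=2\alpha_i$.*

The counterpart of the proximal average is the *star*, with strings $(0,k)$. We use the following network instead.

**Definition 2 (Skip network).** *Fix $1\le p\le K$ and set*
$$m=\lceil K/p\rceil,\qquad J=\lceil\log_2m\rceil,\qquad \kappa=\sqrt p+J.$$
*Place the summands in blocks $B_0,\dots,B_{m-1}$ of $p$ nodes each, padding with empty nodes. Put an empty node $H_b$, called a hub, before each block. The order is $H_0,B_0,H_1,B_1,\dots$, and $H_0$ is node $0$. There are two kinds of strings.*

- *For $r=1,\dots,p$, a* local *string of weight $1/(\kappa\sqrt p)$ visits every hub and the $r$-th node of every block.*
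- *For $j=0,\dots,J-1$, an* express *string of weight $1/\kappa$ visits the hubs $H_b$ with $2^j\mid b$.*

Assumption 1 allows the summands to contain large linear terms that cancel, so we first center them. Compute $g_k=x_0-\mathsf P^1_{f_k}(x_0)$, which is a subgradient of $f_k$ at $\mathsf P^1_{f_k}(x_0)$, and let $g=\sum_kg_k$. Put $h_i=f_k-\langle g_k,\cdot\rangle$ at the node $i$ of $f_k$, and $h_i=0$ at the other nonzero nodes. Since $\mathsf P^\lambda_{h_i}(z)=\mathsf P^\lambda_{f_k}(z+\lambda g_k)$, each centered proximal map costs one call.

> **Algorithm 1:** Chained proximal gradient.
>
> Choose $x_0$ and $\mu>0$. Set $z_0=x_0$, and $s_e=x_0$ for every edge. For $t=1,2,\dots$:
>
> 1. Set $\theta_t=\frac2{t+1}$ and $y_t=(1-\theta_t)x_{t-1}+\theta_tz_{t-1}$.
> 2. Set $h_0=\langle\nabla\ell(y_t)+g,\cdot\rangle+\frac{L_0}t\|\cdot-z_{t-1}\|^2$.
> 3. Update $s_e\leftarrow\frac{t-1}ts_e+\frac1tx_0$ for every edge.
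> 4. (Sweep.) For each node $i$ in increasing order, compute
> $$\xi_i=\mathsf P^{\mu/\alpha_i}_{h_i}\Big(\frac1{2\alpha_i}\sum_{e\ni i}w_es_e\Big),$$
> and update $s_e\leftarrow2\xi_i-s_e$ for all $e\ni i$.
> 5. Set $z_t=\xi_0$ and $x_t=(1-\theta_t)x_{t-1}+\theta_tz_t$.

In the skip network, nodes of the same block share no edge. A sweep therefore takes $m$ rounds of at most $p$ simultaneous calls. There are $O(K)$ edges, so an iteration costs one gradient, $K$ proximal maps and $O(Kd)$ arithmetic operations.

**Example 1 (Overlapping group lasso).** Let $f_k(x)=\|x_{S_k}\|$, where each variable lies in at most $r$ of the nonempty groups $S_k$. Then $M=K$, whereas $G\le\sqrt{rK}$ by Cauchy–Schwarz.

**Example 2 (Graph-guided fused lasso).** Let the summands be $|x_i-x_j|$, over the $K$ edges of a graph of maximum degree $r$. Then $M=\sqrt2K$, whereas $G\le\sqrt{2rK}$.

In these examples, methods that are given the overlap pattern can already exploit it [5, 6]. Algorithm 1 is given no such information, and its guarantee also covers summands with no sparsity at all.

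## 3 Technical Tools

The first result is the orthogonality mentioned in the introduction. (Proof in Appendix A.)

**Proposition 1.** *Under Assumption 1, let $u_k$ and $g_k$ be subgradients of $f_k$ at arbitrary points. For any disjoint sets $I_1,\dots,I_r\subseteq\{1,\dots,K\}$,*
$$\sum_{j=1}^r\Big\|\sum_{k\in I_j}(u_k-g_k)\Big\|^2\le4G^2.$$

Next we measure the quality of a network. Given *demands* $v_i\in\mathbb R^d$ for $i\ge1$, put $v_0=-\sum_{i\ge1}v_i$. A *flow* assigns a vector $\phi_e$ to each forward edge so that inflow minus outflow equals $v_i$ at every node. Its *energy* is $\sum_e\|\phi_e\|^2/w_e$.

Let $\mathcal E$ be the supremum of the least energy over all demands in which each $v_i$, $i\geq1$, is a subgradient of $h_i$ at some point. For the star, $\mathcal E=\sum_k\operatorname{Lip}(h_k)^2/\alpha_k$. This is exactly the constant of the proximal average for the centered summands. With uniform weights, Proposition 1 bounds it by $4KG^2$. The skip network does much better when $p\ll K$. (Proof in Appendix A.)

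**Proposition 2.** *Under Assumption 1, the skip network satisfies $\mathcal E\le4\kappa^2G^2$.*

Energy enters the analysis through an exact identity. (Proof in Appendix B.)

**Proposition 3.** *Fix $x\in\mathbb R^d$ and a flow $\phi$ for demands $v$. There is a convex function $\Phi\ge0$ of the edge variables such that every sweep $s\mapsto s^+$ satisfies*
$$\Phi(s)-\Phi(s^+)=\sum_{i\ge0}\langle u_i-v_i,\ \xi_i-x\rangle\quad\text{for some }u_i\in\partial h_i(\xi_i). \tag{2}$$
*Its value when all $s_e=x_0$ is*
$$\Phi_0=\frac{\|x-x_0\|^2}{2\mu}+\frac\mu2\sum_{e\ \mathrm{forward}}\frac{\|\phi_e\|^2}{w_e}. \tag{3}$$

The first term of (3) does not grow with the lengths of the strings. This is why each string has a closing edge.

For the lower bound we use one classical fact: the discrete maximal Hilbert transform is bounded on $\ell^2$ (see [7]).

**Proposition 4.** *For $y\in\ell^2(\mathbb Z)$, let*
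$$(\mathcal H^*y)(t)=\sup_{r\ge1}\Big|\sum_{j=1}^r\frac{y_{t+j}-y_{t-j}}j\Big|.$$
*Then $\|\mathcal H^*y\|\le C_H\|y\|$ for an absolute constant $C_H$.*

## 4 Theoretical Justification

We begin with the guarantee for Algorithm 1. (Proof in Appendix C.)

**Theorem 1.** *Under Assumption 1, for every network, $\mu>0$, $T\ge1$ and $x\in\mathbb R^d$,*
$$(\ell+F)(x_T)-(\ell+F)(x)\le\frac{2L_0\|x-x_0\|^2}{T(T+1)}+\frac{\|x-x_0\|^2/\mu+\mu\mathcal E}{T+1}.$$
*For the skip network with $\mu=R/(2\kappa G)$ and $\|x-x_0\|\le R$, the right side is at most*
$$\frac{2L_0R^2}{T(T+1)}+\frac{4\kappa GR}{T+1}.$$

Taking $p=1$ replaces the constant $M$ of PA-APG by $O(G\log K)$. One need not choose between the two constants. Give half of the weight to the skip network and half to the star with weights proportional to $M_k$. Routing the flow through the better half gives $\mathcal E\le8\min\{\kappa^2G^2,M^2\}$.

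To state optimality, take $\ell=0$. A *$p$-parallel deterministic algorithm* makes at most $p$ calls per round. Its calls and its output may be arbitrary functions of the answers from earlier rounds. In particular, it may choose the order of the summands adaptively and repeat them at will.

Let $\mathsf N(K,p,\rho)$ be the least number of rounds that suffices, in every dimension, to find an $\epsilon$-minimizer of every $F$ that satisfies Assumption 1 and has a minimizer of norm at most $R$. By rescaling, it depends on $G,R,\epsilon$ only through $\rho=GR/\epsilon$. Our main result is the following. (Proof in Appendix D.)

**Theorem 2.** *There is an absolute constant $\rho_0$ such that, for all $K\ge2$, $1\le p\le K$ and $\rho\ge\rho_0$,*
$$\mathsf N(K,p,\rho)=\Theta\Big(\frac Kp\min\big\{\rho^2,\ (\sqrt p+\log K)\rho\big\}\Big), \tag{4}$$
*with absolute implied constants.*

So either the subgradient method or Algorithm 1 is always optimal. At high accuracy, parallel calls give a linear speed-up until $p\approx\log^2K$, and only a square-root speed-up after that.

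The starting point of [1] was the absence of an efficient reduction from $\mathsf P_F$ to the maps $\mathsf P_{f_k}$. We can now say what such a reduction costs. The natural unit of error is $\lambda G$, since $\|\mathsf P_F^\lambda(z)-z\|\le\lambda G$. (Proof in Appendix E.)

**Corollary 1.** *For $\delta$ below an absolute constant, the deterministic round complexity of finding a point within $\delta\lambda G$ of $\mathsf P^\lambda_F(z)$ is given by (4) with $\rho=1/\delta$.*

## 5 Discussions

The table compares deterministic guarantees under Assumption 1, for $\ell=0$ and up to constants. The second row assumes centered summands.

| Method | Calls, $p=1$ | Rounds, $p=K$ |
|---|---|---|
| Subgradient method [8] | $K\rho^2$ | $\rho^2$ |
| PA-APG [1], smoothing [3, 4] | $K^{3/2}\rho$ | $\sqrt K\rho$ |
| Algorithm 1 | $K\rho\log K$ | $\sqrt K\rho$ |
| Lower bound (Theorem 2) | $K\min\{\rho^2,\rho\log K\}$ | $\min\{\rho^2,\sqrt K\rho\}$ |

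A sharper analysis cannot improve the second row when $\rho\ge\sqrt K$. Each iteration of those methods is a single round with $p=K$, so the parallel lower bound applies to them. Later work made the proximal average stochastic [9], adaptive in $\mu$ [10], and compatible with linear operators [11]. We know of no earlier deterministic $1/\epsilon$ guarantee under Assumption 1 with a subpolynomial number of passes as a function of $K$.

The closest lower bound is that of Woodworth and Srebro [4], which builds on [12]. Their deterministic instances have $G$ comparable to $M$, and so give $\Omega(K\rho)$ calls. We use the same resisting-oracle principle, which goes back to [8]. The additional task here is to hide information while keeping the Lipschitz constant of the sum small. Random signs do this against parallel calls, and the cancellation in the Hilbert kernel does it against sequential calls.

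Randomization removes the logarithm, as follows from known results and Proposition 1. Replace each $K(f_k-\langle g_k,\cdot\rangle)$ by its Moreau envelope with parameter $\mu=\epsilon/(4KG^2)$. Their average changes by at most $\epsilon/2$. Accelerated variance reduction [4, Section 2] then needs $O(K\log\rho+\sqrt{KR^2/(\mu\epsilon)})=O(K\rho)$ calls. Algorithm 1 therefore comes within $\log K$ of this randomized bound, and for $\rho\ge\log K$ no deterministic method comes closer.

Several ingredients of Algorithm 1 are borrowed. The reflection step is a sequential form of the primal-dual method of multipliers, which is Peaceman–Rachford splitting on a graph [13]. It is closely related to graph Douglas–Rachford splitting [14], and one closed string resembles the ring of Malitsky and Tam [15]. The design of such splittings is studied in [16]. Weighted strings come from string averaging [17]. The outer loop follows [18, 19], and Step 3 is Halpern's anchoring [20]. The dyadic decomposition is familiar from the Rademacher–Menshov inequality and from skip lists [21]. Our contribution on the algorithmic side is the choice of network and the energy bound in terms of $G$. By comparison, guarantees for cyclic coordinate methods such as [22] use Lipschitz constants of a coupling operator.

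## 6 Conclusions

We have determined, up to constants, the deterministic cost of accessing a Lipschitz sum through the proximal maps of its summands. At high accuracy the overhead per pass is $\sqrt K$ for averaging, $\log K$ for chaining, and $\sqrt p+\log K$ in between.

These are worst-case results, and we report no experiments. Algorithm 1 stores $O(K)$ vectors, whereas PA-APG stores $O(1)$. The lower bounds use a dimension proportional to the number of calls. We leave open the complexity with limited memory, and the randomized complexity for general $p$.

## A Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Suppose $u_k'$ is a subgradient of $f_k$ at some point, for each $k$. Adding the subgradient inequalities gives $F\ge\langle\sum_ku_k',\cdot\rangle-\text{const}$. Since $F$ is $G$-Lipschitz, $\|\sum_ku'_k\|\le G$.

For any signs $\eta_j$, we can write
$$\sum_j\eta_j\sum_{k\in I_j}(u_k-g_k)=\sum_ku_k'-\sum_ku''_k\qquad\text{with }u_k',u_k''\in\{u_k,g_k\}.$$
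This vector therefore has norm at most $2G$. Average its squared norm over independent uniform signs. ∎

*Proof of Proposition 2.* The demands have the form $u_k-g_k$ at the node of $f_k$, and vanish at the other nonzero nodes. For an interval $I$, let $V_I$ be the total demand of the blocks $B_b$ with $b\in I$ and $b<m$. Define a flow as follows.

- The local edge from $H_b$ to $i\in B_b$ carries $v_i$.
- If $1\le b<m$ and $b$ is an odd multiple of $2^j$, the edge from $H_{b-2^j}$ to $H_b$ on express string $j$ carries $V_{[b,b+2^j)}$.
- Every other forward edge carries zero.

The demands of the block nodes are met. Conservation at $H_b$, for $b\ge1$, is the identity
$$V_{[b,b+2^j)}=V_{\{b\}}+\sum_{i=0}^{j-1}V_{[b+2^i,\,b+2^{i+1})}.$$
The condition at node $0$ follows by summing over the other nodes.

By Proposition 1 for singletons, the local edges have energy at most $\kappa\sqrt p\cdot4G^2$. For fixed $j$, the intervals $[b,b+2^j)$ are disjoint, so each express string has energy at most $\kappa\cdot4G^2$. The total is at most $4\kappa(\sqrt p+J)G^2=4\kappa^2G^2$. ∎

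## B Proof of Proposition 3

Set $\bar s_e=x_0-2\mu\phi_e/w_e$ on forward edges and $\bar s_e=2x-x_0$ on closing edges. Define
$$\Phi(s)=\frac1{8\mu}\sum_ew_e\|s_e-\bar s_e\|^2.$$
The closing edges have total weight one, which gives (3).

During the sweep, whenever $s_e$ is replaced by $2\xi_i-s_e$, also replace $\bar s_e$ by $2x-\bar s_e$. Each edge is visited twice, so $\bar s_e$ ends at its original value. In terms of the values just before the visit to $i$, the quantity $\|s_e-\bar s_e\|^2$ decreases by
$$4\big\langle(s_e-\xi_i)-(\bar s_e-x),\ \xi_i-x\big\rangle.$$
The optimality condition for $\xi_i$ gives
$$u_i:=\frac1{2\mu}\sum_{e\ni i}w_e(s_e-\xi_i)\in\partial h_i(\xi_i).$$
It remains to check that $\frac1{2\mu}\sum_{e\ni i}w_e(\bar s_e-x)=v_i$ just before the visit to $i$.

The vector $\bar s_e-x$ has its original value at the lower endpoint of $e$, and the opposite value at the upper endpoint. The terms containing $\phi$ thus add up to inflow minus outflow, which is $v_i$.

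The remaining part of $\bar s_e-x$ is originally $x_0-x$ on forward edges and $x-x_0$ on closing edges. These parts cancel string by string. An intermediate node is the upper endpoint of one forward edge and the lower endpoint of another. Node $0$ is the lower endpoint of one edge of each kind, and the last node is the upper endpoint of one edge of each kind. Summing over the nodes proves (2). ∎

## C Proof of Theorem 1

Fix $T$ and $x$. For $i\ge1$ choose $v_i\in\partial h_i(x_T)$, and take $\Phi$ from Proposition 3 for a flow of least energy. The iterates do not depend on $v$, so this choice is legitimate.

Let $a_i=h_i(x_T)+\langle v_i,\cdot-x_T\rangle\le h_i$. The affine function $a=\langle g,\cdot\rangle+\sum_{i\ge1}a_i$ satisfies $a(x_T)=F(x_T)$. In iteration $t$, for $i\ge1$,
$$\langle u_i-v_i,\xi_i-x\rangle\ge h_i(\xi_i)-h_i(x)-a_i(\xi_i)+a_i(x)\ge a_i(x)-h_i(x).$$
At node $0$ we have
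$$-\langle v_0,z_t-x\rangle=\sum_{i\ge1}\big(a_i(z_t)-a_i(x)\big),\qquad u_0=\nabla\ell(y_t)+g+\tfrac{2L_0}t(z_t-z_{t-1}).$$

Let $\Phi_t$ be the value of $\Phi$ after sweep $t$. By convexity, its value just before that sweep is at most $\frac{t-1}t\Phi_{t-1}+\frac1t\Phi_0$. Write $D_t=\|z_t-x\|^2$. Multiplying (2) by $t$ gives
$$t\big[\langle\nabla\ell(y_t),z_t-x\rangle+a(z_t)-F(x)\big]+L_0\|z_t-z_{t-1}\|^2\le L_0(D_{t-1}-D_t)+(t-1)\Phi_{t-1}-t\Phi_t+\Phi_0. \tag{5}$$

Since $x_t-y_t=\theta_t(z_t-z_{t-1})$, smoothness and convexity of $\ell$ give
$$\ell(x_t)\le(1-\theta_t)\ell(x_{t-1})+\theta_t\big[\ell(x)+\langle\nabla\ell(y_t),z_t-x\rangle\big]+\tfrac12L_0\theta_t^2\|z_t-z_{t-1}\|^2.$$
Put $A_t=t(t+1)/2$ and $\Delta_t=\ell(x_t)+a(x_t)-\ell(x)-F(x)$. Then $A_t\theta_t=t$, $A_t(1-\theta_t)=A_{t-1}$ and $A_t\theta_t^2\le2$. As $a$ is affine, $A_t\Delta_t-A_{t-1}\Delta_{t-1}$ is at most the left side of (5). Summing over $t$ yields
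$$A_T\Delta_T\le L_0D_0+T\Phi_0.$$
The first claim follows from $a(x_T)=F(x_T)$ and (3). The second follows from Proposition 2. ∎

## D Proof of Theorem 2

A pass takes $m\le2K/p$ rounds. Theorem 1 gives $O(\kappa\rho)$ passes, including the centering pass, and the subgradient method gives $O(\rho^2)$ passes. This proves the upper bound. For the lower bound we reduce to a game and then give two strategies for it.

### D.1 Reduction to a game

Fix integers $N,n\ge1$, a number $\Gamma>0$, and numbers $\Lambda_k\ge0$ with $\Lambda=\sum_k\Lambda_k>0$. For $c\in\mathbb R^n$, let $c^{\le\tau}$ denote $c$ with its entries after position $\tau$ set to zero.

An adversary gradually fixes the entries of $c_1,\dots,c_K\in\mathbb R^n$. In each of $N$ rounds, a player names between $1$ and $p$ indices, and the adversary assigns each named index a *cut* in $\{1,\dots,n\}$. Let $\mathcal T_k$ be the set of all cuts assigned to $k$. The adversary wins if the following hold.

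- **(R1)** Every cut exceeds all cuts of earlier rounds.
- **(R2)** When $k$ receives the cut $\tau$, the entries $c_k(1),\dots,c_k(\tau)$ are fixed, and their sum is at most $-\Lambda_k$.
- **(R3)** At the end, $\sum_kc_k=0$, and the entries of each $c_k$ sum to zero.
- **(R4)** $\|\sum_kc_k^{\le\tau_k}\|\le\Gamma$ for all choices of $\tau_k\in\mathcal T_k\cup\{0,n\}$.

**Lemma 1.** *If the adversary can win against every deterministic player, then $\mathsf N(K,p,\rho)>N$ whenever $\rho>\sqrt2+\Gamma\sqrt{2n}/\Lambda$.*

*Proof.* Set $G=\Gamma+\Lambda/\sqrt n$, $R=\sqrt{2n}$ and $d=n+Np+2$. The condition on $\rho$ says that $\epsilon=GR/\rho<\Lambda$. Fix an $N$-round algorithm for these parameters. We may assume that it makes a call in every round.

We will choose orthonormal vectors $\omega_1,\dots,\omega_{n+1}$. With $\pi_{k,\tau}=\sum_{i\le\tau}c_k(i)\omega_i$, the final instance is
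$$f_k(x)=\max\Big\{-\Lambda_k,\ \ \max_{\tau\in\mathcal T_k}\langle\pi_{k,\tau},x\rangle,\ \ \Big\langle\pi_{k,n}-\frac{\Lambda_k}{\sqrt n}\omega_{n+1},\,x\Big\rangle\Big\}.$$

*The answers.* When the calls of a round arrive, pass their indices to the adversary. Then choose, by a fixed rule, all missing $\omega_i$ up to the largest cut of the round, orthogonal to every query point so far. Answer a call $(k,z,\lambda)$ with cut $\tau$ using
$$\tilde f=\max\Big\{-\Lambda_k,\ \max_{\tau'\in\mathcal T_k,\ \tau'\le\tau}\langle\pi_{k,\tau'},\cdot\rangle\Big\},$$
which is already determined by (R1) and (R2). These rules turn the algorithm into a deterministic player, so we may take a play that the adversary wins. At the end, choose the remaining $\omega_i$ orthogonal to all query points and to the output $\hat x$. The dimension suffices for these choices.

*Consistency.* By (R1), the query point $z$ lies in $U=\{\omega_i:i>\tau\}^\perp$. All subgradients of $\tilde f$ lie in $U$, so $\mathsf P^\lambda_{\tilde f}(z)\in U$ as well. On $U$, every affine piece of $f_k$ omitted from $\tilde f$ equals $\langle\pi_{k,\tau},\cdot\rangle$. Thus $f_k=\tilde f$ on $U$, while $f_k\ge\tilde f$ everywhere. It follows that $f_k(z)=\tilde f(z)$ and $\mathsf P^\lambda_{f_k}(z)=\mathsf P^\lambda_{\tilde f}(z)$ for every $\lambda>0$. The least-norm subgradients also agree, because each is the limit of $(z-\mathsf P^\lambda(z))/\lambda$ as $\lambda\downarrow0$.

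*The gap.* The function $F$ is a maximum of affine functions. By (R4), their slopes have norm at most $G$. Let $x^*=\sum_{i\le n}\omega_i+\sqrt n\,\omega_{n+1}$, which has norm $R$. By (R2) and (R3), $f_k(x^*)=-\Lambda_k$ for every $k$. Hence $x^*$ minimizes $F$, with value $-\Lambda$. Adding the last affine pieces of all the $f_k$ gives
$$F(x)\ge-\frac\Lambda{\sqrt n}\langle\omega_{n+1},x\rangle. \tag{6}$$
So $F(\hat x)\ge0$, and the error is at least $\Lambda>\epsilon$. ∎

### D.2 The factor $\log K$

Let $p=1$ and $W=K-1$. Divide $N=EW$ rounds into $E$ epochs of $W$ rounds. Take $n=3N$ and $\Lambda_k=\ln K$. Each epoch owns $3W$ consecutive coordinates, labeled locally by $1-W,\dots,2W$. Write $\mathbf 1_i$ for their unit vectors.

Within an epoch, let $k_t$ be the index named in round $t\in\{1,\dots,W\}$, and give it the local cut $t$. If $k_t$ was last named in round $t^-$ of the same epoch, set $r_t=t-t^-$. If there is no such round, set $r_t=W+1$. Define
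$$\psi_t=\mathbf 1_{t+W}-\mathbf 1_t+\sum_{1\le j<r_t}\frac{\mathbf 1_{t+j}-\mathbf 1_{t-j}}j .$$
On the coordinates of the epoch, each named index $k$ receives $c_k=\sum_{t:k_t=k}\psi_t$. Since $W<K$, some index is not named. When the epoch ends, one such index receives $-\sum_t\psi_t$, and the other unnamed indices receive zero. The entries of each $\psi_t$ sum to zero, so (R1) and (R3) hold.

*Verification of (R2).* If $t^-$ exists, then $\psi_t$ is supported strictly after $t^-$. Later rounds therefore never alter $c_k$ at or before a cut already assigned to $k$.

Suppose $k$ is named in rounds $t_1<\dots<t_q=\tau$ of the current epoch, and put $a_l=\tau-t_l+1$. Then
$$-\sum_{i\le\tau}\psi_{t_l}(i)=1+\sum_{a_l\le j<r_{t_l}}\frac1j\ \ge\ 1+\max\Big\{0,\ln\frac{r_{t_l}}{a_l}\Big\}\ \ge\ \ln\frac{a_l+r_{t_l}}{a_l}.$$
We have $a_l+r_{t_l}=a_{l-1}$ for $l\ge2$, and $a_q=1$. The logarithms therefore telescope to $\ln(a_1+W+1)\ge\ln K$. Earlier epochs contribute zero to the partial sum, so (R2) holds.

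*Verification of (R4).* For any $y$, extended by zero to $\mathbb Z$,
$$|\langle\psi_t,y\rangle|\le|y_{t+W}|+|y_t|+(\mathcal H^*y)(t).$$
Proposition 4 and Cauchy–Schwarz give
$$\Big\|\sum_{t=1}^W\eta_t\psi_t\Big\|\le(2+C_H)\sqrt W\qquad\text{whenever }|\eta_t|\le1. \tag{7}$$

Fix $(\tau_k)$ and an epoch. Let $Q$ be the set of $k$ for which $\tau_k$ is a cut of this epoch, and use local labels for these cuts. For $k\notin Q$, truncation keeps all or none of the epoch's coordinates. For $k\in Q$, it keeps $\sum_{t\le\tau_k,\,k_t=k}\psi_t$, less the part of this sum beyond $\tau_k$. Hence, on this epoch,
$$\sum_kc_k^{\le\tau_k}=\sum_t\eta_t\psi_t-\sum_{t\in S}\mathbf 1_{t+W}-\sum_{k\in Q}\zeta_k. \tag{8}$$
Here $\eta_t\in\{-1,0,1\}$, $S\subseteq\{1,\dots,W\}$, and $\zeta_k$ is supported on $i>\tau_k$, where
$$\zeta_k(i)=\sum_{\substack{t\le\tau_k,\ k_t=k\\ i-t<r_t}}\frac1{i-t}.$$

If $t'<t$ both occur in this sum, then $i-t'\ge i-t+r_t>2(i-t)$. The terms thus decay geometrically, and $0\le\zeta_k(i)\le2/(i-\tau_k)$. Also $\zeta_k(i)=0$ when $i-\tau_k>W$. The cuts $\tau_k$, $k\in Q$, are distinct, so Young's convolution inequality gives
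$$\Big\|\sum_{k\in Q}\zeta_k\Big\|\le\sqrt{|Q|}\sum_{j=1}^W\frac2j\le4\sqrt{|Q|}\,\ln K.$$
With (7), the norm of (8) is at most $(3+C_H)\sqrt W+4\sqrt{|Q|}\ln K$. The sets $Q$ of different epochs are disjoint. By Minkowski's inequality, (R4) holds with
$$\Gamma=(3+C_H)\sqrt{KE}+4\sqrt K\ln K.$$

Since $\Lambda=K\ln K$ and $n\le3KE$,
$$\frac{\Gamma\sqrt{2n}}\Lambda\le\sqrt6\Big(\frac{(3+C_H)E}{\ln K}+4\sqrt E\Big).$$
Take $E=\lfloor c\min\{\rho^2,\rho\ln K\}\rfloor$, with an absolute $c>0$ small enough that the right side is at most $\rho/2$. If $\rho_0$ is large enough, then $E\ge1$ and Lemma 1 applies. A round of $p$ calls can be simulated by $p$ rounds of one call, so for every $p$,
$$\mathsf N(K,p,\rho)\ge\frac{\mathsf N(K,1,\rho)}p=\Omega\Big(\frac Kp\min\{\rho^2,\rho\ln K\}\Big). \tag{9}$$

### D.3 The factor $\sqrt p$

Take $n=3N$, $\Lambda_1=0$, and $\Lambda_k=1$ for $k\ge2$. Each round owns three consecutive coordinates.

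After the indices of round $t$ are named, draw an independent uniform sign $\sigma_k(t)$ for each named $k\ge2$. Put $\sigma_k(t)=0$ for the other $k\ge2$, and $\sigma_1(t)=-\sum_{k\ge2}\sigma_k(t)$. On the coordinates of the round, set
$$c_k=\sigma_k(t)\,(-1,2,-1).$$
A named index is cut at the first coordinate if $\sigma_k(t)\ge0$, and at the second otherwise. Its partial sum is then $-|\sigma_k(t)|$. Thus (R1)–(R3) hold for every outcome of the signs.

For (R4), regard $\sigma_k$ as a vector in $\mathbb R^N$ and put
$$Z=\max_{0\le t_2,\dots,t_K\le N}\Big\|\sum_{k\ge2}\sigma_k^{\le t_k}\Big\|.$$
We claim that, against any deterministic player, some outcome has $Z\le8\sqrt{p(N+K)}$.

Fix a unit vector $y\in\mathbb R^N$ and $\beta>0$. For $k\ge2$ define
$$X_{k,t}=\langle\sigma_k^{\le t},y\rangle,\qquad Y_{k,t}=\max_{0\le t'\le t}X_{k,t'},\qquad D_{k,t}=Y_{k,t}-X_{k,t}.$$
A step $\chi=\pm y_t$ of $X$ changes $D$ to $(D-\chi)_+$, and
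$$\mathbb E\big[e^{\beta\chi}\cosh\beta(D-\chi)_+\big]\le\mathbb E\big[e^{\beta\chi}\cosh\beta(D-\chi)\big]=\frac{e^{\beta D}+e^{-\beta D}\cosh2\beta y_t}2\le e^{2\beta^2y_t^2}\cosh\beta D.$$
Given the past, at most $p$ of the walks move in round $t$, and they move independently. Hence
$$\Psi_t=\prod_{k\ge2}e^{\beta X_{k,t}}\cosh\beta D_{k,t}$$
satisfies $\mathbb E\Psi_N\le e^{2\beta^2p}$. Moreover, $\exp(\beta\sum_{k\geq2}Y_{k,N})\le2^K\Psi_N$.

Take a $\frac12$-net of the unit sphere with at most $5^N$ points. Then $Z/2$ is at most the maximum of $\sum_{k\geq2}Y_{k,N}$ over $y$ in the net. Therefore
$$\mathbb Ee^{\beta Z/2}\le5^N2^Ke^{2\beta^2p}\le e^{2(N+K)+2\beta^2p}.$$
Choosing $\beta=\sqrt{(N+K)/p}$ proves the claim.

Fix such an outcome, and split $\sum_kc_k^{\le\tau_k}$ into three parts.

- The term $k=1$ has norm at most $\|c_1\|\le\sqrt6Z$.
- The complete triples of the indices $k\ge2$ contribute norm at most $\sqrt6Z$.
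- Suppose $q_t$ indices $k\ge2$ are truncated inside triple $t$. Then $q_t\le p$ and $\sum_tq_t\le K$. The incomplete triples contribute norm at most $(5\sum_tq_t^2)^{1/2}\le\sqrt{5pK}$.

So (R4) holds with $\Gamma=42\sqrt{p(N+K)}$. Writing $\nu=Np/K$ and using $\Lambda=K-1\ge K/2$, we obtain
$$\frac{\Gamma\sqrt{2n}}\Lambda\le206\Big(\frac\nu{\sqrt p}+\sqrt\nu\Big).$$
Take $N=\lfloor c\frac Kp\min\{\rho^2,\sqrt p\,\rho\}\rfloor$ with a small absolute $c>0$. For large enough $\rho_0$, Lemma 1 gives
$$\mathsf N(K,p,\rho)=\Omega\Big(\frac Kp\min\{\rho^2,\sqrt p\,\rho\}\Big). \tag{10}$$
The larger of (9) and (10) is at least a constant times the expression in (4). ∎

## E Proof of Corollary 1

Write $y^*=\mathsf P^\lambda_F(z)$. By translation and rescaling, the complexity does not depend on $z$, $\lambda$ or $G$.

*Upper bounds.* Apply Theorem 1 with $\ell=\frac1{2\lambda}\|\cdot-z\|^2$. If $\|x_0-y^*\|\le R\le\lambda G$, strong convexity gives
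$$\|x_T-y^*\|^2\le\frac{4R^2}{T(T+1)}+\frac{8\lambda\kappa GR}{T+1}\le\frac{R^2}4\qquad\text{for }T=\lceil64\kappa\lambda G/R\rceil.$$
Start from $z$ with $R=\lambda G$, and restart with $R$ halved until $R\le\delta\lambda G$. This takes $O(\kappa/\delta)$ passes in total.

For the other bound, set $x_1=z$ and $x_{t+1}=z-\frac\lambda t\sum_{j\le t}u_j$, with $u_j\in\partial F(x_j)$. Let $u^*=(z-y^*)/\lambda\in\partial F(y^*)$ and
$$S_t=\sum_{j\le t}(u_j-u^*)=-\frac t\lambda(x_{t+1}-y^*).$$
Monotonicity of $\partial F$ gives $\langle S_{t-1},u_t-u^*\rangle\le0$, so $\|S_t\|^2\le4G^2t$. Thus $\|x_{t+1}-y^*\|\le2\lambda G/\sqrt t$, and $O(1/\delta^2)$ passes suffice.

*Lower bound.* Run the construction of Lemma 1 against an algorithm for computing $y^*$, with $z=0$ and $\lambda=R^2/\Lambda$. Comparing $y^*$ with $x^*$ in the definition of the proximal map gives
$$F(y^*)\le F(x^*)+\frac{R^2}{2\lambda}=-\frac\Lambda2.$$
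By (6), $\langle\omega_{n+1},y^*\rangle\ge\sqrt n/2=R/\sqrt8$. The output is orthogonal to $\omega_{n+1}$, so its error is at least
$$\frac R{\sqrt8}=\lambda G\cdot\frac{\Lambda}{\sqrt8\,GR}.$$
Apply the strategies of D.2 and D.3 with $\rho=1/(\sqrt8\,\delta)$. Both ensure $GR/\Lambda<\rho$, so the error exceeds $\delta\lambda G$. The bounds (9) and (10) therefore hold for this problem too. ∎
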